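# Mesh-Independence of Quadratic Penalties for Semilinear Elliptic Boundary Control with Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grossmann and Winkler showed that the quadratic penalty for the control bounds of a semilinear elliptic boundary control problem has an error of order $s$ in the penalty parameter, uniformly in the mesh size $h$. They fix the regularization parameter $\alpha>0$ and assume that the Hessian is coercive on the whole control space. We prove a principle that is uniform in both $h$ and $\alpha$ and includes $\alpha=0$. It concerns linear elements on shape regular triangulations of a polygon, with undiscretized controls. It holds near a stationary control that satisfies a second order condition for the directions supported on (for $\alpha=0$, near) the zero set of the multiplier. The errors of state, adjoint state and multiplier are $O(s)$, and the control error is $O(s/\sqrt\alpha)$ in $L^2$ and $O(s/\alpha)$ in $L^\infty$. For regular bang-bang limits, on convex polygons with quasi-uniform meshes and a desired state in some $L^\sigma$, $\sigma>2$, the control error in $L^q$ is $O(s(\alpha+s)^{1/q-1})$. This order is exact unless an explicit vector vanishes.

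**Keywords:** optimal boundary control, mesh-independence, quadratic penalty, bang-bang control, second order conditions.

## 1. Introduction, problem formulation

For a fixed nondegenerate finite dimensional program the quadratic penalty has an error proportional to the penalty parameter $s$, see [8]. A discretized control problem also contains the mesh size $h$ and the regularization parameter $\alpha$. Both are usually small, and one needs to know how they enter the constant. Grossmann and Winkler removed the dependence on $h$, for linear-quadratic problems in [14] and for semilinear boundary control in [13]. Their semilinear result is the $L^2$ bound $\|u_h(s)-\bar u_h\|\le Cs$ between the penalized and the constrained discrete control. It assumes that the reduced Hessian is coercive on the whole control space. This Hessian is $\alpha I$ plus a compact operator, so the coercivity constant is at most $\alpha$ and the argument degenerates as $\alpha\to0$.

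For fixed $\alpha>0$, weaker second order conditions are familiar from error bounds for multiplier methods [17] and from the stability theory of discretized variational problems [7]. For $\alpha=0$, second order conditions are given in [2, 3, 9], and stability of the undiscretized problem is studied in [4, 6]. Discretization errors for small or vanishing $\alpha$ are estimated in [16, 20, 21]. These estimates compare discrete with continuous solutions. Used in a triangle inequality, they leave an additive power of $h$, which gives no mesh-independence when $s$ is smaller than that power. The purpose of this paper is to obtain bounds without such a term and with the correct dependence on $\alpha$.

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain with Lipschitz boundary $\Gamma$. Let $f:\Omega\times\mathbb R\to\mathbb R$ be a Carathéodory function that is nondecreasing and of class $C^2$ in its second argument. We assume that $f(\cdot,0)\in L^2(\Omega)$, that $f_y(\cdot,0),f_{yy}(\cdot,0)\in L^\infty(\Omega)$, and that $f_{yy}(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$. For $y_d\in L^2(\Omega)$ and $\alpha\ge0$ we consider

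$$
\begin{gathered}
\frac12\int_\Omega(y-y_d)^2+\frac\alpha2\int_\Gamma u^2\to\min!\\
\text{s.t.}\quad-\Delta y+f(\cdot,y)=0\ \text{ in }\Omega,\qquad \partial_ny+y=u\ \text{ on }\Gamma,\qquad u\in U_{ad},
\end{gathered}\tag{1}
$$

where $U_{ad}:=\{u\in L^2(\Gamma):a\le u\le b\}$ with real $a<b$. When $\alpha$ stays away from zero we also admit $a=-\infty$, the case worked out in [13].

The main result is Theorem 1 in Section 5. For fixed $\alpha>0$ it gives the estimate of [13] in the maximum norm, under a weaker second order condition and without quasi-uniformity or an assumed finite element rate. Its principal new content is the uniformity as $\alpha\to0$. This rests on Lemma 5, which shows that coercivity in the norm of the linearized state passes to the discrete problems, although no coercivity in the control is available. Section 6 identifies the asymptotic constants in the regular cases and shows that the powers of $\alpha$ are optimal.

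## 2. Basics

Put $U:=L^2(\Gamma)$ and $V:=H^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_\Gamma$ for the product of $U$. The norms of $L^\infty(\Omega)$ and $L^q(\Gamma)$ are $\|\cdot\|_\infty$ and $\|\cdot\|_{q,\Gamma}$. The form

$$
A(y,\phi):=\int_\Omega\nabla y\cdot\nabla\phi+\int_\Gamma y\phi
$$

is bounded and coercive on $V$.

Let $V_h$ be the space of continuous piecewise linear functions on a member of a shape regular family of triangulations, with maximal diameter $h\le1$. Nodal interpolation is denoted by $I_h$. The value $h=0$ stands for the continuous problem, with $V_0:=V$ and $I_0:=I$. The state $y=S_hu\in V_h\cap L^\infty(\Omega)$ is defined by

$$
A(y,\phi)+(f(\cdot,y),\phi)=(u,\phi)_\Gamma\qquad\forall\phi\in V_h. \tag{2}
$$

The map $S:=S_0:U\to V\cap C(\bar\Omega)$ is well defined and of class $C^2$, see [19, Chapter 4]. For $h>0$ the same follows from strong monotonicity and the implicit function theorem.

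We first need a Meyers type estimate. Finite element versions of it are known, see [1, 10]. We include a proof for our boundary condition.

**Lemma 1.** *There are $\sigma_1\in(2,4]$ and $C$, depending only on $\Omega$ and the shape regularity, with the following property. If $2\le\sigma\le\sigma_1$, $h\ge0$ and $F\in W^{1,\sigma'}(\Omega)^*$, then the solution $\phi_h\in V_h$ of $A(\phi_h,\cdot)=F$ on $V_h$ satisfies $\|\phi_h\|_{W^{1,\sigma}}\le C\|F\|_{(W^{1,\sigma'})^*}$.*

*Proof.* Let $\iota\phi:=(\phi,\nabla\phi)$ and use $\|\iota\phi\|_{L^\sigma}$ as the norm of $W^{1,\sigma}(\Omega)$. Define $E:L^2(\Omega)^3\to V$ by $(\iota Eg,\iota\psi)=(g,\iota\psi)$ for all $\psi\in V$. Then $E\iota=I$ and $\|E\|\le1$. By Gröger's theorem [12], $E$ is bounded from $L^\sigma$ to $W^{1,\sigma}$ for some $\sigma=\sigma_0>2$, hence by interpolation for all $\sigma\in[2,\sigma_0]$. For these $\sigma$ the Riesz representation in $V$ therefore maps $(W^{1,\sigma'})^*$ boundedly into $W^{1,\sigma}$.

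Let $P_h$ be the Scott–Zhang projection onto $V_h$, with $P_0:=I$. It is bounded in every $W^{1,\sigma}(\Omega)$, $\sigma\ge1$, uniformly in $h$, see [18]. Let $B_h:V\to V$ represent the form

$$
A(P_h\phi,P_h\psi)+A(\phi-P_h\phi,\psi-P_h\psi).
$$

This form is symmetric and at least $\frac12A(\phi,\phi)$ for $\psi=\phi$. The operators $B_h$ are uniformly bounded in $V$ and in $W^{1,\sigma_0}$. For a small fixed $\theta>0$, the norm of $Q:=I-\theta B_h$ in $V$ is thus at most some $k<1$ independent of $h$. The Riesz–Thorin theorem, applied to $\iota QE$, gives $\sigma_1>2$ such that $Q$ has norm at most $(1+k)/2$ in $W^{1,\sigma}$ for $2\le\sigma\le\sigma_1$. Finally, $B_h\phi_h$ is the Riesz representative of $F\circ P_h$, and $\phi_h=\theta\sum_{n\ge0}Q^nB_h\phi_h$. □

For $0\le c\in L^\infty(\Omega)$ we define $T=T_{h,c}:U\to V_h$ and $T^*=T_{h,c}^*:L^2(\Omega)\to V_h$ by

$$
A(Tv,\phi)+(c\,Tv,\phi)=(v,\phi)_\Gamma,\qquad A(T^*g,\phi)+(c\,T^*g,\phi)=(g,\phi)\qquad\forall\phi\in V_h.
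$$

They satisfy $(Tv,g)=(v,T^*g)_\Gamma$.

**Lemma 2.** *Uniformly for $h\ge0$ and bounded $\|c\|_\infty$,*

$$
\|T^*g\|_\infty\le C\|g\|,\qquad\|Tv\|\le C\|v\|_{1,\Gamma}. \tag{3}
$$

*If $h_k\to0$, $0\le c_k\to c$ in $L^\infty(\Omega)$, $v_k\rightharpoonup v$ in $U$ and $g_k\rightharpoonup g$ in $L^2(\Omega)$, then*

$$
T_{h_k,c_k}v_k\to T_{0,c}v,\qquad T^*_{h_k,c_k}g_k\to T^*_{0,c}g,\qquad S_{h_k}v_k\to Sv\qquad\text{in }C(\bar\Omega).
$$

*Proof.* Since $\sigma_1\le4$, both $L^2(\Omega)$ and $U$ embed into $(W^{1,\sigma_1'})^*$. We bound the term with $c$ by the energy estimate, move it to the right-hand side and apply Lemma 1. This bounds $T$ and $T^*$ as maps into $W^{1,\sigma_1}(\Omega)$, which is compactly embedded in $C(\bar\Omega)$. The first estimate in (3) follows, and the second is its dual. Limits of subsequences are identified by testing with $I_{h_k}\psi$ for smooth $\psi$.

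For the last assertion, truncate the second argument of $f$ at $\pm(\|Sv\|_\infty+1)$. The truncated nonlinearity is monotone, globally Lipschitz and bounded by a function in $L^2(\Omega)$. By the same argument, the solutions of the truncated equations converge uniformly to the solution of the truncated continuous equation, which is $Sv$. For large $k$ the truncation is inactive, so these solutions equal $S_{h_k}v_k$. □

## 3. The quadratic penalty method, control reduction

Let $\Pi$ be the pointwise projection onto $[a,b]$. For $s>0$ put $W(u;s):=\frac1{2s}\|u-\Pi u\|_{2,\Gamma}^2$, and let $W(\cdot\,;0)$ be $0$ on $U_{ad}$ and $+\infty$ elsewhere. For a triple $\pi=(\alpha,h,s)$ of nonnegative parameters we consider

$$
J_\pi(u):=\frac12\|S_hu-y_d\|^2+\frac\alpha2\|u\|_{2,\Gamma}^2+W(u;s)\to\min!\qquad\text{s.t.}\quad u\in U. \tag{4}
$$

As in [13, 15], the control is not discretized. To a control $u$ we associate

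$$
y:=S_hu,\qquad p:=T^*_{h,f_y(\cdot,y)}(y-y_d),\qquad w:=\Pi u.
$$

We call $u$ *stationary for $\pi$* if there is a multiplier $\lambda\in U$ such that, a.e. on $\Gamma$,

$$
\alpha u+p+\lambda=0,\qquad u=w+s\lambda,\qquad\lambda\,(t-w)\le0\quad\forall t\in[a,b].
$$

This is the first order necessary condition for (4), both for $s>0$ and for $s=0$. Eliminating $u$ gives $\alpha w+p=-(1+\alpha s)\lambda$. Hence

$$
(\alpha w+p)(t-w)\ge0\qquad\forall t\in[a,b], \tag{5}
$$

and, by distinguishing the signs of $\lambda$,

$$
(1+\alpha s)\lambda=\Lambda_\alpha(p):=\max\{0,-p-\alpha b\}-\max\{0,p+\alpha a\}. \tag{6}
$$

The function $\Lambda_\alpha$ has Lipschitz constant one. The relation (5) does not contain $s$, and for $\alpha>0$ it means $w=\Pi(-p/\alpha)$.

From now on we fix $\alpha_0\ge0$ and a control $\bar u$ that is stationary for $\pi_0:=(\alpha_0,0,0)$, with associated functions $\bar y,\bar p,\bar\lambda$. If $\alpha_0=0$, both bounds are finite. The next hypothesis is needed only where switching points are used.

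**Assumption 1.** *The polygon $\Omega$ is convex, the triangulations are quasi-uniform, and $y_d\in L^\sigma(\Omega)$ for some $\sigma>2$.*

**Lemma 3.** *Let $\pi_k\to\pi_0$, let $u_k$ be stationary for $\pi_k$, and let $\|y_k-\bar y\|\to0$. Then $y_k\to\bar y$, $p_k\to\bar p$ and $\lambda_k\to\bar\lambda$ uniformly. Under Assumption 1, moreover, $\bar p\in C^1(\bar\Omega)$ and $p_k\to\bar p$ in $W^{1,\infty}(\Omega)$.*

*Proof.* Since $f_y\ge0$, the $p_k$ are bounded in $V$. By (6) the $\lambda_k$ are bounded in $U$. So are the $w_k$, either because $[a,b]$ is bounded or because $w_k=\Pi(-p_k/\alpha_k)$ with $\alpha_0>0$. Thus $\{u_k\}$ is bounded in $U$. Lemma 2, applied to weakly convergent subsequences, shows that $y_k\to\bar y$ uniformly. A second application gives the claim for $p_k$, and (6) gives it for $\lambda_k$.

Now let Assumption 1 hold. On a convex polygon, $T^*_{0,0}$ is bounded from $L^\sigma(\Omega)$ to $W^{2,\sigma}(\Omega)$ for $\sigma>2$ close to $2$, see [11, Section 4.4]. Take such a $\sigma\le\sigma_1$ with $y_d\in L^\sigma(\Omega)$. Then

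$$
\tilde p_k:=T^*_{0,0}\big(y_k-y_d-f_y(\cdot,y_k)p_k\big)\to\bar p\qquad\text{in }W^{2,\sigma}(\Omega)\hookrightarrow C^1(\bar\Omega),
$$

and $p_k$ is the Ritz projection of $\tilde p_k$. Lemma 1 yields

$$
\|p_k-I_{h_k}\tilde p_k\|_{W^{1,\sigma}}\le C\|\tilde p_k-I_{h_k}\tilde p_k\|_{W^{1,\sigma}}\le Ch_k.
$$

Inverse and interpolation estimates now give $\|p_k-\tilde p_k\|_{W^{1,\infty}}\le Ch_k^{1-2/\sigma}$. □

## 4. Second order conditions

Let $J(u):=\frac12\|Su-y_d\|^2+\frac{\alpha_0}2\|u\|_{2,\Gamma}^2$ and

$$
\bar c:=f_y(\cdot,\bar y),\qquad\bar d:=f_{yy}(\cdot,\bar y)\,\bar p,\qquad\bar T:=T_{0,\bar c}=S'(\bar u).
$$

Then, see [19, Section 4.10],

$$
J''(\bar u)[v,v]=\alpha_0\|v\|_{2,\Gamma}^2+((1-\bar d)\bar Tv,\bar Tv).
$$

By (6), $\bar\lambda$ is continuous, so $Z:=\{x\in\Gamma:\bar\lambda(x)=0\}$ is compact. For $\alpha_0=0$ we have $\bar\lambda=-\bar p|_\Gamma$. The open $\varepsilon$-neighborhood in $\mathbb R^2$ of a set $X$ is denoted by $X^\varepsilon$.

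Suppose that $\alpha_0=0$ and that Assumption 1 holds. We call $x\in Z$ a *switching point* if it is not a corner and the tangential derivative $\bar p'(x)$ is nonzero. We select $N\ge0$ distinct switching points $x_1,\dots,x_N$ and define $\kappa_j>0$ and $G_j\in L^2(\Omega)$ by

$$
\kappa_j:=\frac{|\bar p'(x_j)|}{b-a},\qquad(G_j,g)=(\bar T^*g)(x_j)\quad\forall g\in L^2(\Omega).
$$

In all other situations we put $N:=0$. The set $Z_0:=Z\setminus\{x_1,\dots,x_N\}$ is compact.

**Assumption 2.** *One of the following holds.*

*(a) $\alpha_0>0$, and $J''(\bar u)[v,v]>0$ for all $v\in U\setminus\{0\}$ that vanish outside $Z$.*

*(b) $\alpha_0=0$, and there are $\tau>0$ and $\delta_0\in(0,1)$ such that*

$$
((1-\bar d)z,z)+\sum_{j=1}^N\kappa_j\mu_j^2\ \ge\ \delta_0\Big(\|z\|^2+\sum_{j=1}^N\kappa_j\mu_j^2\Big) \tag{7}
$$

*whenever $z=\bar Tv+\sum_j\mu_jG_j$, where $\mu\in\mathbb R^N$ and $v\in U$ vanishes outside $Z_0^\tau$.*

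Condition (a) follows from the coercivity assumed in [13]. For $N=0$, condition (b) is the coercivity in the linearized state introduced by Casas [2], here without sign restrictions on $v$. It places no restriction on the size of $Z$, so singular arcs are allowed.

If $\alpha_0=0$, $N\ge1$ and $Z_0=\emptyset$, we speak of the *regular bang-bang case*. It includes Assumption 1 by definition. In this case (b) says that the matrix

$$
M:=\Big(((1-\bar d)G_i,G_j)\Big)_{i,j=1}^N+\operatorname{diag}(\kappa_1,\dots,\kappa_N) \tag{8}
$$

is positive definite. The diagonal part corresponds to the curvature term of Christof and Wachsmuth [3].

Condition (b) cannot be transferred to $V_h$ by a perturbation in operator norm, because the error in $T_{h,c}v$ need not be small relative to $\|\bar Tv\|$ when $v$ oscillates. We use instead that $\bar d$ is small near $Z$, while away from $Z$ the linearized states obey a Caccioppoli inequality. Fuica and Jork [9] combined these two facts for undiscretized distributed control. The discrete inequality below follows the superapproximation argument of [5].

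**Lemma 4.** *Let $\chi\in C^\infty(\bar\Omega)$, and let $v\in U$ vanish at all points within distance $h$ of $\operatorname{supp}\chi$. Then $z=T_{h,c}v$ satisfies $\|\chi\nabla z\|\le C_\chi\|z\|$, uniformly for $h\ge0$ and bounded $\|c\|_\infty$.*

*Proof.* Put $\zeta:=\chi^2z-I_h(\chi^2z)$. Since $(v,I_h(\chi^2z))_\Gamma=0$, we have

$$
\|\chi\nabla z\|^2-C_\chi\|z\|\,\|\chi\nabla z\|\le A(z,\chi^2z)+(cz,\chi^2z)=A(z,\zeta)+(cz,\zeta).
$$

For $h=0$ the right-hand side vanishes. For $h>0$, let $K$ be a triangle with diameter $h_K$, and denote $L^2$ norms by the subscripts $K$ and $\partial K$. Since $z$ is affine on $K$,

$$
|\chi^2z|_{H^2(K)}\le C_\chi(\|z\|_K+\|\chi\nabla z\|_K).
$$

The local interpolation, trace and inverse estimates read

$$
\|\zeta\|_K+h_K\|\nabla\zeta\|_K+h_K^{1/2}\|\zeta\|_{\partial K}\le Ch_K^2|\chi^2z|_{H^2(K)},\qquad h_K\|\nabla z\|_K+h_K^{1/2}\|z\|_{\partial K}\le C\|z\|_K.
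$$

Summation over $K$ gives $|A(z,\zeta)+(cz,\zeta)|\le C_\chi\|z\|(\|z\|+\|\chi\nabla z\|)$. Young's inequality completes the proof. □

For small $\varepsilon>0$ the sets $\Gamma_j:=\Gamma\cap\{x_j\}^\varepsilon$ are straight segments, disjoint from each other and from $Z_0^\varepsilon$. For $v\in U$ vanishing outside $Z^\varepsilon$, with positive and negative parts $v^\pm$, we put

$$
R(v):=\alpha_0\|v\|_{2,\Gamma}^2+\sum_{j=1}^N\kappa_j\Big(\|v^+\|_{L^1(\Gamma_j)}^2+\|v^-\|_{L^1(\Gamma_j)}^2\Big).
$$

**Lemma 5.** *Under Assumption 2 there are $\varepsilon>0$ and $\delta\in(0,1)$ with the following property. Let $0\le h\le\varepsilon$, $c\ge0$, $\|c-\bar c\|_\infty+\|d-\bar d\|_\infty\le\varepsilon$ and $T=T_{h,c}$. Then every $v\in U$ vanishing outside $Z^\varepsilon$ satisfies*

$$
((1-d)Tv,Tv)+(1-\delta)R(v)\ \ge\ \delta\big(\|Tv\|^2+R(v)\big). \tag{9}
$$

*Proof.* Otherwise (9) is violated with $\varepsilon=\delta=1/k$ by some $h_k,c_k,d_k,v_k$, for every large $k$. Write $T_k:=T_{h_k,c_k}$ and $z_k:=T_kv_k$. After scaling,

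$$
\|z_k\|^2+R(v_k)=1,\qquad(d_kz_k,z_k)>1-2/k. \tag{10}
$$

We pass to subsequences without further mention. Let $z_k\rightharpoonup z$ in $L^2(\Omega)$.

Consider first $\alpha_0>0$. Then $v_k\rightharpoonup v$ in $U$, where $v$ vanishes outside $Z$, and $z_k\to z=\bar Tv$ uniformly. From (10) we get

$$
(\bar dz,z)\ge1\ge\|z\|^2+\alpha_0\|v\|_{2,\Gamma}^2.
$$

Thus $v\ne0$ and $J''(\bar u)[v,v]\le0$, contrary to (a).

Now let $\alpha_0=0$. If a smooth function $\chi$ vanishes near $Z$, then $\chi z_k$ is bounded in $V$ by Lemma 4. Hence $z_k\to z$ in $L^2(\Omega\setminus Z^\eta)$ for every $\eta>0$. Since $\bar p$ is continuous and vanishes on $Z$, we have $\|\bar d\|_{L^\infty(\Omega\cap Z^\eta)}\to0$ as $\eta\to0$. Together with $\|z_k\|\le1$ this gives

$$
(\bar dz,z)=\lim_{k\to\infty}(d_kz_k,z_k)\ge1. \tag{11}
$$

Next we identify $z$. Split $v_k=v_k^0+\sum_jv_k^j$ into its parts in $Z_0^{1/k}$ and in $\{x_j\}^{1/k}$. For $j\ge1$ the functions $v_k^j$ are bounded in $L^1(\Gamma)$, so we may assume $\int_\Gamma v_k^j\to\mu_j$. Since $(\int v)^2\le(\int v^+)^2+(\int v^-)^2$, (10) implies

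$$
\|z\|^2+\sum_j\kappa_j\mu_j^2\le1. \tag{12}
$$

For $g\in L^2(\Omega)$, Lemma 2 yields $(T_kv_k^j,g)=(v_k^j,T_k^*g)_\Gamma\to\mu_j(G_j,g)$. Consequently

$$
T_kv_k^0\rightharpoonup z^0:=z-\sum_j\mu_jG_j\qquad\text{in }L^2(\Omega).
$$

By Lemma 4, $\chi T_kv_k^0\rightharpoonup\chi z^0$ in $V$ for every smooth $\chi$ vanishing near $Z_0$. We test the equation for $T_kv_k^0$ with $I_{h_k}\psi$, where $\psi$ is smooth and vanishes near $Z_0$. Passing to the limit and using density, we obtain

$$
A(z^0,\psi)+(\bar cz^0,\psi)=0\qquad\text{for all }\psi\in V\text{ vanishing near }Z_0. \tag{13}
$$

We claim that $z^0$ lies in the $L^2(\Omega)$ closure of $Y:=\{\bar Tv:v\in U,\ v=0\text{ outside }Z_0^\tau\}$. If $Z_0=\emptyset$, then $z^0=0$. Otherwise let $g\perp Y$ and $\phi:=\bar T^*g$. Then $\phi=0$ on $\Gamma\cap Z_0^\tau$, so the extension $\tilde\phi$ of $\phi$ by zero belongs to $H^1(Z_0^\tau)$. For $\psi\in C_c^\infty(Z_0^\tau)$ the boundary term in $A(\phi,\psi)$ vanishes, and therefore

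$$
\int_{\mathbb R^2}\nabla\tilde\phi\cdot\nabla\psi=(g-\bar c\phi,\psi).
$$

Interior regularity gives $\tilde\phi\in H^2_{loc}(Z_0^\tau)$. Choose $\chi\in C_c^\infty(Z_0^\tau)$ with $\chi=1$ near $Z_0$. Then $\chi\tilde\phi\in H^2(\mathbb R^2)$ vanishes outside the Lipschitz domain $\Omega$, so $\chi\phi\in H_0^2(\Omega)$.

Put $g_1:=(-\Delta+\bar c)(\chi\phi)$, so that $\chi\phi=\bar T^*g_1$. By (13), $(-\Delta+\bar c)z^0=0$ in the sense of distributions in $\Omega$. Approximating $\chi\phi$ in $H^2$ by test functions gives $(z^0,g_1)=0$. The functions $g-g_1$ and $\phi_2:=(1-\chi)\phi=\bar T^*(g-g_1)$ are supported in $\operatorname{supp}(1-\chi)$. Let $\tilde\chi$ be smooth, equal to one near this set and zero near $Z_0$. Testing the equation for $\phi_2$ with $\tilde\chi z^0\in V$ and using (13), we find

$$
(g-g_1,z^0)=A(z^0,\phi_2)+(\bar cz^0,\phi_2)=0.
$$

Thus $(z^0,g)=0$ for every $g\perp Y$, which proves the claim.

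By continuity, (7) holds for $z=z^0+\sum_j\mu_jG_j$. With (12) it gives $(\bar dz,z)\le1-\delta_0$, in contradiction to (11). □

Assumption 2 is in force from here on, and we fix $\delta$ as in Lemma 5. The lemma remains true if $\varepsilon$ is decreased. We may therefore assume, with a suitable orientation of each segment $\Gamma_j$, that

$$
\bar p'\ge(1-\delta/2)(b-a)\kappa_j\qquad\text{on }\Gamma_j. \tag{14}
$$

Neighborhoods of $\bar u$ are measured through the state:

$$
\mathcal B_h(\rho):=\{u\in U:\|S_hu-\bar y\|\le\rho\}.
$$

The next lemma is a sufficiency statement of the kind found in [2, 3], in the form that we need.

**Lemma 6.** *There is $\rho>0$ such that $J(u)>J(\bar u)$ for all $u\in U_{ad}\cap\mathcal B_0(\rho)$ with $u\ne\bar u$.*

*Proof.* Let $u\in U_{ad}$, $v:=u-\bar u$ and $z:=Su-\bar y$. Put

$$
c:=\int_0^1f_y(\cdot,\bar y+tz)\,dt,\qquad d:=2\bar p\int_0^1(1-t)f_{yy}(\cdot,\bar y+tz)\,dt,\qquad T:=T_{0,c}.
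$$

Then $z=Tv$, and the state and adjoint equations give $(\bar y-y_d,z)=(\bar p,v)_\Gamma-\frac12(dz,z)$. Since $\alpha_0\bar u+\bar p=-\bar\lambda$ and $\bar\lambda v\le0$, it follows that

$$
2\big(J(u)-J(\bar u)\big)=2\int_\Gamma|\bar\lambda||v|+\alpha_0\|v\|_{2,\Gamma}^2+((1-d)z,z). \tag{15}
$$

Suppose that there is a sequence of admissible $u\ne\bar u$ with $J(u)\le J(\bar u)$ and $\|z\|\to0$. We omit its index. The sequence is bounded in $U$, so $\|z\|_\infty\to0$ by Lemma 2. Hence $c\to\bar c$ and $d\to\bar d$ in $L^\infty(\Omega)$. Moreover $z\ne0$, because $T_{0,c}$ is injective.

Let $\hat v$ equal $v$ on $\Gamma\cap Z^\varepsilon$ and zero elsewhere. As $|\bar\lambda|$ is bounded away from zero on $\Gamma\setminus Z^\varepsilon$, (15) gives $\|v-\hat v\|_{1,\Gamma}\le C\|z\|^2$. By (3), $\|z-T\hat v\|\le C\|z\|^2$.

On $\Gamma_j$ we have $|\bar\lambda(x)|\ge(1-\delta)(b-a)\kappa_j|x-x_j|$, and $v^+$ and $v^-$ are supported on opposite sides of $x_j$. Every integrable function $0\le g\le b-a$ on $(0,\infty)$ satisfies

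$$
\Big(\int_0^\infty g\Big)^2=2\int_0^\infty g(x)\int_0^xg(t)\,dt\,dx\le2(b-a)\int_0^\infty xg(x)\,dx.
$$

Applied to $v^\pm$, this shows that the first two terms on the right of (15) sum to at least $(1-\delta)R(\hat v)$. Now (9) yields

$$
0\ge(1-\delta)R(\hat v)+((1-d)T\hat v,T\hat v)-C\|z\|^3\ge\delta\|z\|^2-C\|z\|^3,
$$

which is impossible for small $z\ne0$. □

**Remark 1.** In the regular bang-bang case Assumption 2 leaves no gap to the necessary condition. Given $\mu\in\mathbb R^N$ and small $t>0$, shift the jumps of $\bar u$ so that $\int_{\Gamma_j}v=t\mu_j$. Then $z/t\to\sum_j\mu_jG_j$ in $L^2(\Omega)$. This follows by duality, since $\bar T^*$ maps the unit ball to an equicontinuous set and $\|(T^*_{0,c}-\bar T^*)g\|_\infty\le C\|c-\bar c\|_\infty\|g\|$. The right-hand side of (15) is therefore $t^2\mu^\top M\mu+o(t^2)$. Hence $M$ is positive semidefinite whenever $\bar u$ is a local solution.

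## 5. Mesh-independence

We compare two controls $u_1,u_2\in\mathcal B_h(\rho)$ that are stationary for $(\alpha,h,s_1)$ and $(\alpha,h,s_2)$, where $|\alpha-\alpha_0|,h,s_1,s_2\le\varepsilon_0$. We write

$$
z:=y_1-y_2,\qquad r:=p_1-p_2,\qquad v:=w_1-w_2,\qquad e:=s_1\lambda_1-s_2\lambda_2,
$$

so that $u_1-u_2=v+e$. By Lemma 3, the functions $y_i,p_i,\lambda_i$ are arbitrarily close to $\bar y,\bar p,\bar\lambda$, in the norms stated there, once $\rho$ and $\varepsilon_0$ are small.

**Lemma 7.** *If $\rho$ and $\varepsilon_0$ are small enough, then $v$ vanishes outside $Z^\varepsilon$ and*

$$
\alpha v^2\le-rv\quad\text{a.e. on }\Gamma,\qquad(1-\delta)R(v)\le-(r,v)_\Gamma. \tag{16}
$$

*Proof.* On $\Gamma\setminus Z^\varepsilon$ both multipliers have the strict sign of $\bar\lambda$, so $w_1$ and $w_2$ equal the same bound. Adding the two inequalities (5), with $t=w_2$ and $t=w_1$ respectively, gives the first estimate. For $N=0$ it implies the second, since we may assume $\alpha\ge(1-\delta)\alpha_0$.

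Let $N\ge1$, so that $\alpha_0=0$, and identify $\Gamma_j$ with an interval. By (14) and Lemma 3, $p_i'\ge(1-\delta)(b-a)\kappa_j$ a.e. on $\Gamma_j$. For every $t\in(a,b)$, the function $p_i+\alpha t$ has opposite signs at the two ends and hence exactly one zero $\xi_i(t)\in\Gamma_j$.

To the left of this zero we have $w_i>t$. Indeed, $w_i\le t$ would give $\alpha w_i+p_i<0$ and thus $w_i=b$ by (5). In the same way $w_i<t$ to the right of it. Therefore

$$
v(x)=\int_a^b\big(\mathbf 1_{\{x<\xi_1(t)\}}-\mathbf 1_{\{x<\xi_2(t)\}}\big)\,dt\qquad\text{a.e. on }\Gamma_j. \tag{17}
$$

The integrand is nonzero only for $x$ between $\xi_1(t)$ and $\xi_2(t)$. There it has the sign of $-r$, and

$$
|r|=|p_1+\alpha t|+|p_2+\alpha t|\ge(1-\delta)(b-a)\kappa_j|\xi_1(t)-\xi_2(t)|.
$$

Fubini's theorem and the Cauchy–Schwarz inequality give

$$
-\int_{\Gamma_j}rv\ge(1-\delta)(b-a)\kappa_j\int_a^b|\xi_1-\xi_2|^2\,dt\ge(1-\delta)\kappa_j\Big(\int_a^b|\xi_1-\xi_2|\,dt\Big)^2\ge(1-\delta)\kappa_j\|v\|_{L^1(\Gamma_j)}^2.
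$$

It remains to sum over $j$ and to use $-rv\ge0$ on the rest of $\Gamma$. □

**Theorem 1.** *Let $\alpha_0\ge0$, and let $\bar u$ be stationary for $(\alpha_0,0,0)$ and satisfy Assumption 2. (Assumption 1 is required only if $N\ge1$.) Then there are $\rho,\varepsilon_0,C>0$ such that the following holds for all nonnegative $\pi=(\alpha,h,s)$ with $|\alpha-\alpha_0|,h,s\le\varepsilon_0$.*

*(i) $J_\pi$ attains its minimum on $\mathcal B_h(\rho)$. The minimizers are local solutions of (4), and they are exactly the stationary controls in $\mathcal B_h(\rho)$. They have a common state $y_h(s)$, adjoint state $p_h(s)$ and multiplier $\lambda_h(s)$. The minimizer is unique if $\alpha>0$, and also in the regular bang-bang case. If $\bar u$ is the only global solution of (1) for $\alpha_0$, these minimizers are the global solutions of (4).*

*(ii) Let $u_h(s)$ be any such minimizer, and let $\bar u_h,\bar y_h,\bar p_h,\bar\lambda_h$ be the corresponding objects for $(\alpha,h,0)$. Then*

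$$
\|y_h(s)-\bar y_h\|+\|p_h(s)-\bar p_h\|_\infty+\|\lambda_h(s)-\bar\lambda_h\|_{\infty,\Gamma}\le Cs, \tag{18}
$$

$$
\sqrt\alpha\,\|u_h(s)-\bar u_h\|_{2,\Gamma}+\alpha\,\|u_h(s)-\bar u_h\|_{\infty,\Gamma}\le Cs. \tag{19}
$$

*(iii) In the regular bang-bang case, for $s>0$ and $1\le q\le\infty$,*

$$
\|u_h(s)-\bar u_h\|_{q,\Gamma}\le C\,s\,(\alpha+s)^{1/q-1}. \tag{20}
$$

*The constant $C$ is independent of $\alpha$, $h$ and $s$, and no relation between these parameters is required.*

*Proof.* We begin with an estimate for the pair $u_1,u_2$ introduced above. Put

$$
c:=\int_0^1f_y(\cdot,y_2+tz)\,dt,\qquad d:=\int_0^1\big(tp_1+(1-t)p_2\big)f_{yy}(\cdot,y_2+tz)\,dt,\qquad T:=T_{h,c}.
$$

Integration by parts in $t$ shows

$$
f_y(\cdot,y_1)-c=z\int_0^1t\,f_{yy}(\cdot,y_2+tz)\,dt,\qquad c-f_y(\cdot,y_2)=z\int_0^1(1-t)f_{yy}(\cdot,y_2+tz)\,dt.
$$

Hence $f_y(\cdot,y_1)p_1-f_y(\cdot,y_2)p_2=cr+dz$. Subtracting the two state equations and the two adjoint equations, we obtain the exact identities

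$$
z=Tv+Te,\qquad r=T^*((1-d)z),\qquad(r,v)_\Gamma=((1-d)z,Tv). \tag{21}
$$

Choose $\rho$ and $\varepsilon_0$ so small that Lemmas 6 and 7 apply and that $h,c,d$ satisfy the conditions of Lemma 5. From here on $\rho$ is fixed and only $\varepsilon_0$ is decreased. Combining (9), (16), (21) and (3), we get

$$
\delta\big(\|Tv\|^2+R(v)\big)\le((1-d)Tv,Tv)-(r,v)_\Gamma=-((1-d)Te,Tv)\le C\|e\|_{\infty,\Gamma}\|Tv\|.
$$

Thus $\|Tv\|$ and $R(v)^{1/2}$ are bounded by $C\|e\|_{\infty,\Gamma}$. By (21) and (3), so are $\|z\|$ and $\|r\|_\infty$. Furthermore, (16), (21) and (6) give

$$
\alpha\|v\|_{2,\Gamma}^2\le C\|z\|\,\|Tv\|,\qquad\alpha|v|\le|r|,\qquad|\lambda_1-\lambda_2+\alpha e|\le|r|.
$$

Altogether,

$$
\|z\|+\|r\|_\infty+\|\lambda_1-\lambda_2\|_{\infty,\Gamma}+R(v)^{1/2}+\sqrt\alpha\,\|v\|_{2,\Gamma}+\alpha\|v\|_{\infty,\Gamma}\le C\|e\|_{\infty,\Gamma}. \tag{22}
$$

If $s_1=s_2=s$, then $e=s(\lambda_1-\lambda_2)$, and (22) forces $e=0$ as soon as $C\varepsilon_0<1$. So all stationary controls in $\mathcal B_h(\rho)$ have the same $y$, $p$ and $\lambda$. They coincide if $\alpha>0$. They also coincide in the regular bang-bang case, where $\|v\|_{1,\Gamma}^2\le CR(v)$. In every case they have the same value

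$$
J_\pi(u)=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|_{2,\Gamma}^2+\tfrac s2\|\lambda\|_{2,\Gamma}^2.
$$

We turn to existence. The sublevel sets of $J_\pi$ are bounded in $U$, uniformly for $\pi$ near $\pi_0$. This is due to the regularization if $\alpha_0>0$, and to the penalty and the finite bounds if $\alpha_0=0$. The map $S_h$ takes weakly convergent sequences to uniformly convergent ones, by Lemma 2 for $h=0$ and by finite dimensionality for $h>0$. Since $\bar u\in\mathcal B_h(\rho)$ for small $h$, the functional $J_\pi$ has a minimizer on $\mathcal B_h(\rho)$.

Let $\pi_k\to\pi_0$, and let $u_k$ be such minimizers. Then $J_{\pi_k}(u_k)\le J_{\pi_k}(\bar u)\to J(\bar u)$. In particular $\{u_k\}$ is bounded and $\|u_k-\Pi u_k\|_{2,\Gamma}\to0$. By Lemma 2, every weak accumulation point $\hat u$ belongs to $U_{ad}\cap\mathcal B_0(\rho)$ and satisfies $J(\hat u)\le J(\bar u)$. Lemma 6 gives $\hat u=\bar u$, and hence

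$$
\|S_{h_k}u_k-\bar y\|\to0. \tag{23}
$$

For small $\varepsilon_0$ the minimizers are thus interior points of $\mathcal B_h(\rho)$. They are local solutions of (4) and therefore stationary. Conversely, every stationary control in $\mathcal B_h(\rho)$ has the same value and is a minimizer. If $\bar u$ is the only global solution, the same argument with $U$ in place of $\mathcal B_h(\rho)$ proves (23) for the global solutions of (4). These then lie in $\mathcal B_h(\rho)$, which completes (i).

For (ii), take $s_1=s$ and $s_2=0$. Then $\|e\|_{\infty,\Gamma}=s\|\lambda_1\|_{\infty,\Gamma}\le Cs$, and (22) gives (18) and (19).

In the regular bang-bang case, (22) also gives $\|v\|_{1,\Gamma}\le Cs$. Moreover $(\alpha+s)|v|\le|r|+s(b-a)\le Cs$. The inequality $\|v\|_{q,\Gamma}\le\|v\|_{1,\Gamma}^{1/q}\|v\|_{\infty,\Gamma}^{1-1/q}$ and the bound for $e$ prove (20). □

**Remark 2.** Let the bounds be finite. Suppose that for each $\alpha_0\in[0,\alpha_1]$ problem (1) has a unique global solution and that it satisfies Assumption 2. A finite covering of $[0,\alpha_1]$ then gives (18) and (19) for the global solutions, for small $h$ and $s$, with one constant for all $\alpha\in[0,\alpha_1]$. These hypotheses hold automatically if $f$ is affine in $y$, since then $\bar d=0$ and $J$ is strictly convex.

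## 6. Asymptotic constants, an example

The computations in [13] suggest that the error constants converge under mesh refinement. In the regular cases we can identify the limit of the error divided by $s$, however the three parameters approach $\pi_0$. The limit problems are of the type known from sensitivity analysis, compare [4].

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\pi\to\pi_0$ with $s>0$.*

*(a) Let $\alpha_0>0$ and $a<\bar u<b$ a.e. on $Z$. Then $(u_h(s)-\bar u_h)/s\to\dot u$ in $L^q(\Gamma)$ for all $q<\infty$. Here $\dot u\in U$ is the unique function that equals $\bar\lambda$ outside $Z$ and satisfies $J''(\bar u)[\dot u,\psi]=0$ for all $\psi\in U$ vanishing outside $Z$.*

*(b) In the regular bang-bang case, put $\beta_j:=((1-\bar d)\bar T\bar\lambda,G_j)$ and $\mu:=-M^{-1}\beta$, with $M$ from (8). Then*

$$
s^{-1}\|u_h(s)-\bar u_h\|_{1,\Gamma}\to\|\bar\lambda\|_{1,\Gamma}+\sum_{j=1}^N|\mu_j|. \tag{24}
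$$

*If $\beta\ne0$, there is $c_0>0$ such that, for $\pi$ near $\pi_0$ and $1\le q\le\infty$,*

$$
\|u_h(s)-\bar u_h\|_{q,\Gamma}\ge c_0\,s\,(\alpha+s)^{1/q-1}. \tag{25}
$$

*Proof.* We use the notation of Section 5 with $s_1=s$ and $s_2=0$. By (23) and Lemma 3, we have $c\to\bar c$, $d\to\bar d$ and $e/s\to\bar\lambda$ in $L^\infty$. The asserted limits are uniquely determined by Assumption 2, so it suffices to prove convergence along a subsequence of any given sequence.

(a) By (22), $v/s$ is bounded in $L^\infty(\Gamma)$. Let $\dot u$ be a weak limit of $(v+e)/s$ in $U$. By (21) and Lemma 2,

$$
r/s\to\dot p:=\bar T^*((1-\bar d)\bar T\dot u)\qquad\text{uniformly}.
$$

Recall that $w_i=\Pi(-p_i/\alpha)$. At each point outside $Z$ we eventually have $v=0$. At almost every point of $Z$ we eventually have $v=-r/\alpha$. Dominated convergence gives $(v+e)/s\to\bar\lambda-\mathbf 1_Z\,\dot p/\alpha_0$ in $L^q(\Gamma)$. Hence $\dot u=\bar\lambda$ outside $Z$ and $\alpha_0\dot u+\dot p=0$ on $Z$, which is the stated characterization.

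(b) The zeros $\xi_i(t)\in\Gamma_j$ from Lemma 7 tend to $x_j$, uniformly in $t$. By (17), the support of $v$ shrinks to the switching points. Since $v/s$ is bounded in $L^1(\Gamma)$, we may assume $s^{-1}\int_{\Gamma_j}v\to\hat\mu_j$. As in the proof of Lemma 5, (21) and Lemma 2 give

$$
z/s\rightharpoonup\dot y:=\bar T\bar\lambda+\sum_j\hat\mu_jG_j\ \text{ in }L^2(\Omega),\qquad r/s\to\dot p:=\bar T^*((1-\bar d)\dot y)\ \text{ uniformly}.
$$

From $p_1(\xi_1)=-\alpha t=p_2(\xi_2)$ we obtain $p_2(\xi_1)-p_2(\xi_2)=-r(\xi_1)$. Since $p_2'\to\bar p'$ in $L^\infty(\Gamma_j)$ and $\bar p'$ is continuous,

$$
\frac{\xi_1(t)-\xi_2(t)}s\to-\frac{\dot p(x_j)}{(b-a)\kappa_j}\qquad\text{uniformly in }t. \tag{26}
$$

Integration of (17) now yields $\kappa_j\hat\mu_j=-\dot p(x_j)=-((1-\bar d)\dot y,G_j)$. This is the system $M\hat\mu=-\beta$, so $\hat\mu=\mu$. Moreover,

$$
\Big|\int_{\Gamma_j}v\Big|\le\|v\|_{L^1(\Gamma_j)}\le\int_a^b|\xi_1-\xi_2|\,dt,
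$$

and (26) shows that $s^{-1}\|v\|_{L^1(\Gamma_j)}\to|\mu_j|$.

The lower bound for $p_i'$ implies $|\xi_i(t)-\xi_i(t')|\le C\alpha$ and $|\xi_1(t)-\xi_2(t)|\le C\|r\|_\infty\le Cs$. By (17), the set $X:=\{v\ne0\}$ therefore has length $|X|\le C(\alpha+s)$. Since $u_1-u_2=v+s\lambda_1$, it follows that

$$
s^{-1}\|u_1-u_2\|_{L^1(X)}\to\sum_j|\mu_j|,\qquad s^{-1}\|u_1-u_2\|_{L^1(\Gamma\setminus X)}\to\|\bar\lambda\|_{1,\Gamma}.
$$

This proves (24). If $\beta\ne0$, the first limit is positive, and Hölder's inequality $\|u_1-u_2\|_{L^1(X)}\le|X|^{1-1/q}\|u_1-u_2\|_{q,\Gamma}$ gives (25). □

We close with a nonconvex problem for which $\beta\ne0$ and to which the theorem of [13] does not apply.

**Example.** Let $\Omega=(0,1)^2$ with coordinates $(t_1,t_2)$ and quasi-uniform meshes. Let $a=-1$, $b=1$ and $\alpha_0=0$. Put $\omega(t):=1+t-t^2$ and $\omega_*:=\omega(t_1)\omega(t_2)$. Then

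$$
\partial_n\omega_*+\omega_*=0\ \text{ on }\Gamma,\qquad1\le\omega_*\le\tfrac{25}{16},\qquad5\le-\Delta\omega_*+\omega_*\le7.
$$

Choose a smooth function $\varphi$ with $|\varphi|\le2$ that equals $\omega$ outside a short interval around $1/2$ and has exactly two zeros, both simple. Put

$$
\bar p:=-\varphi(t_1)\omega(t_2),\qquad\bar u:=-\operatorname{sign}\bar p|_\Gamma,\qquad\bar y:=T_{0,0}\bar u,
$$

$$
f(x,y):=\tfrac12\big(1-\exp(-2(y-\bar y(x)))\big),\qquad y_d:=\bar y+\Delta\bar p-\bar p.
$$

Then $\bar u$ is stationary with state $\bar y$ and adjoint state $\bar p$. The set $Z$ consists of four switching points, and $\bar c=1$, $\bar d=-2\bar p$. In particular, $\bar T$ does not depend on $\varphi$, and the first matrix in (8) is bounded independently of $\varphi$. Hence $M$ is positive definite if $\varphi$ is steep enough at its zeros.

The maximum principle gives $\omega_*/7\le\bar T^*1\le\omega_*/5$, and thus $\bar T1=1-\bar T^*1\ge\frac12$. Since $1-2\omega_*\le-1$ and $\bar T\omega_*\ge\bar T1$, we obtain

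$$
\bar T^*\big((1-2\omega_*)\bar T\omega_*\big)\le-\tfrac1{14}\ \text{ on }\bar\Omega,\qquad((1-2\omega_*)\bar T1,\bar T1)\le-\tfrac14.
$$

As the interval shrinks, $\bar d\to2\omega_*$ in $L^2(\Omega)$ and $\bar\lambda\to\omega_*$ in $U$. By Lemma 2, a sufficiently short interval therefore gives $\beta_j<0$ for all $j$ and $J''(\bar u)[1,1]<0$.

By (23) and Lemma 3, the Hessian is also negative in the constant direction at the nearby solutions for small $\alpha>0$. The coercivity assumption of [13] thus fails at all of them. Theorems 1 and 2 apply and give, for all small $\alpha,h\ge0$ and $s>0$,

$$
c_0\,\frac{s}{\sqrt{\alpha+s}}\le\|u_h(s)-\bar u_h\|_{2,\Gamma}\le C\,\frac{s}{\sqrt{\alpha+s}},
$$

and likewise the exact order $s/(\alpha+s)$ in $L^\infty(\Gamma)$. Neither power of $\alpha$ in (19) can therefore be improved. For $\alpha=0$ the control converges with exact order $1$ in $L^1(\Gamma)$ and exact order $1/2$ in $L^2(\Gamma)$, uniformly in the mesh.

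**Remark 3.** Two questions are not settled here. Assumption 2 is imposed on a subspace, and where the critical cone is smaller we do not decide whether a condition on the cone suffices. For $\alpha=0$ and $Z_0\ne\emptyset$, Theorem 1 estimates the state, the adjoint state and the multiplier, but gives no $L^q(\Gamma)$ rate for the control.

## 7. References

[1] Badr N., Russ E.; *A Meyers type regularity result for approximations of second order elliptic operators by Galerkin schemes*, arXiv:1201.6332, 2012.

[2] Casas E.; *Second order analysis for bang-bang control problems of PDEs*, SIAM J. Control Optim. 50, 2012, pp. 2355–2372.

[3] Christof C., Wachsmuth G.; *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. 28, 2018, pp. 2097–2130.

[4] Christof C., Wachsmuth G.; *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim. 81, 2020, pp. 23–62.

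[5] Demlow A., Guzmán J., Schatz A.H.; *Local energy estimates for the finite element method on sharply varying grids*, Math. Comp. 80, 2011, pp. 1–9.

[6] Domínguez Corella A., Jork N., Veliov V.; *Stability in affine optimal control problems constrained by semilinear elliptic partial differential equations*, ESAIM Control Optim. Calc. Var. 28, 2022, Art. 79.

[7] Dontchev A.L., Hager W.W., Veliov V.M.; *Uniform convergence and mesh independence of Newton's method for discretized variational problems*, SIAM J. Control Optim. 39, 2000, pp. 961–980.

[8] Fiacco A.V., McCormick G.P.; *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley 1968.

[9] Fuica F., Jork N.; *On quantitative sufficient second-order optimality conditions for elliptic optimal control problems*, arXiv:2608.14525, 2026.

[10] Gantumur T.; *Optimal adaptive finite element methods in $W^{1,p}$*, arXiv:2611.11668, 2026.

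[11] Grisvard P.; *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston 1985.

[12] Gröger K.; *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann. 283, 1989, pp. 679–687.

[13] Grossmann C., Winkler M.; *A mesh-independence principle for quadratic penalties applied to semilinear elliptic boundary control*, Schedae Informaticae 21, 2012, pp. 9–26.

[14] Grossmann C., Winkler M.; *Mesh-independent convergence of penalty methods applied to optimal control with partial differential equations*, Optimization 62, 2013.

[15] Hinze M.; *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl. 30, 2005, pp. 45–61.

[16] Jork N.; *Finite element error analysis of affine optimal control problems*, arXiv:2304.04882, 2023.

[17] Kanzow C., Steck D.; *On error bounds and multiplier methods for variational problems in Banach spaces*, SIAM J. Control Optim. 56, 2018, pp. 1716–1738.

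[18] Scott L.R., Zhang S.; *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54, 1990, pp. 483–493.

[19] Tröltzsch F.; *Optimal Control of Partial Differential Equations. Theory, Methods and Applications*, Amer. Math. Soc., Providence 2010.

[20] von Daniels N., Hinze M.; *Variational discretization of a control-constrained parabolic bang-bang optimal control problem*, arXiv:1707.01454, 2017.

[21] Wachsmuth D.; *Robust error estimates for regularization and discretization of bang-bang control problems*, Comput. Optim. Appl. 62, 2015, pp. 271–289.
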